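\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=0.95in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\eps}{\epsilon}
\title{Sharp Lower Bounds on the Speed of Averaging in Stochastic Recursive Inclusions with Iterate-Dependent Markov Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Yaji and Bhatnagar proved that stochastic approximation with set-valued drift and iterate-dependent Markov noise on a compact space follows the differential inclusion averaged over the stationary distributions of the noise. Their theorem needs no irreducibility or mixing, and it gives no rate. We determine the worst-case rates for stable schemes with linearly bounded martingale difference additive noise and regularly decreasing step sizes, such as $a(n)=(n+1)^{-b}$ with $1/2<b\le1$. We ask that, over time windows of fixed length, the iterates stay within $O(\eps_n)$ of a solution of an enlarged inclusion, which averages over distributions that are stationary up to $O(\delta_n)$. If the kernel has modulus of continuity $\omega$ in the iterate, this holds for all such schemes if and only if
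\[
\eps_n\delta_n\gtrsim a(n)\log(1/a(n))\quad\text{and}\quad\delta_n\gtrsim\omega(a(n)/\delta_n).
\]
Both lower bounds come from planar examples with three noise states, Lipschitz drift and a globally asymptotically stable limiting o.d.e. They are matched by a finite-time bound that involves no mixing time or Poisson equation.
\end{abstract}

\section{Introduction}
The o.d.e.\ method studies the scheme
\[
X_{n+1}=X_n+a(n)\left(h(X_n)+M_{n+1}\right)
\]
by comparing its linear interpolation with solutions of $\dot x=h(x)$ over time windows of fixed length \cite{benaim}. The comparison remains valid when $h$ is replaced by a set-valued map \cite{bhs}. It also remains valid when $h$ has a second argument, driven by a Markov chain whose kernel depends on the iterate \cite{bmp,borkar,fmsv}. Yaji and Bhatnagar \cite{yb} combined these extensions in the recursion
\begin{equation}\label{rec}
X_{n+1}-X_n-a(n)M_{n+1}\in a(n)H(X_n,S_n),\qquad S_{n+1}\sim\Pi(X_n,S_n).
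\end{equation}
They showed that its interpolation is an asymptotic pseudotrajectory of the differential inclusion (DI)
\begin{equation}\label{di}
\dot x\in\hat H(x):=\bigcup_{\mu\in D(x)}\int_{\cS}H(x,s)\,\mu(ds),
\end{equation}
where $D(x)$ is the set of stationary distributions of $\Pi(x,\cdot)$ and the integral is Aumann's. As in \cite{borkar}, the kernel only has to be continuous. The chains may be reducible, periodic or arbitrarily slow, and the conclusion is qualitative.

The quantitative results that we know of give up this generality. The lock-in estimates in \cite{kb} assume a unique stationary distribution and a Lipschitz solution of the Poisson equation. So do the finite-time bounds for mirror descent in \cite{pb}, whose asymptotic analysis rests on \cite{yb}. Other recent bounds rely on mixing of the noise; see \cite{llz} and the survey \cite{cm}. For singularly perturbed systems, orders of approximation have been derived from an assumed rate of convergence of the fast averages \cite{grammel}. Limit theorems for certain fast chains with several invariant measures are proved in \cite{fk}.

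We ask how far the theorem of \cite{yb} can be made quantitative with no such hypothesis. The distance to the exact solutions of \eqref{di} obeys no rate at all (Corollary \ref{cor}), so we use two error parameters. The first, $\eps$, is an error in the iterate, in the manner of the perturbed solutions of \cite{bhs}. The second, $\delta$, is a defect of stationarity: we average over all distributions that one step of the chain moves by at most $\delta$.

Under the assumptions of section \ref{ass}, which add to those of \cite{yb} a martingale condition on $M_n$ and a regularity condition on the steps, Theorem \ref{main} identifies the attainable pairs. For kernels with modulus $\omega$ in the iterate, they are exactly those with
\begin{equation}\label{cond}
\text{(a)}\quad\liminf_{n\to\infty}\frac{\eps_n\delta_n}{a(n)\log(1/a(n))}>0,\qquad\qquad
\text{(b)}\quad\liminf_{n\to\infty}\frac{\delta_n}{\omega(a(n)/\delta_n)}>0 .
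\end{equation}
The best common order of the two errors is therefore $\sqrt{a(n)\log(1/a(n))}$ for Lipschitz kernels. It is $a(n)^{\alpha/(1+\alpha)}$ for H\"older kernels of exponent $\alpha<1$.

Condition (a) is forced by the longest sojourn of a slow chain. Condition (b) is forced by kernels that oscillate in the iterate. Each frozen kernel gives the noise mean zero, but the moving iterate sees their average, which does not. This is the mechanism of Parrondo's paradox \cite{parrondo}.

To show that there is no third obstruction, it is not enough to average over blocks of $1/\delta$ steps. The usual martingale bound for the blocks gives $\eps\approx\sqrt{a/\delta}$, and hence only the order $a^{1/3}$. We show that the enlarged inclusion always has enough room to absorb this martingale. The proof follows the set of all feasible tracking errors and shows that its measure, under a fixed density, is almost a submartingale. The idea of propagating a convex set while controlling its measure comes from Banaszczyk's work on prefix sums of signed vectors \cite{ban}. The one-block estimate uses Moser's flow \cite{moser}.

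\medskip\noindent\emph{Organization of the paper.} Section \ref{ass} lists the assumptions, and section \ref{back} collects some analytic tools. Section \ref{enl} defines the enlarged inclusion and the notion of rate. The examples are built in section \ref{low}. Section \ref{up} proves the finite-time bound and the main result. Section \ref{app} treats the speed of convergence to an attractor, and section \ref{conc} lists open questions.

\section{Recursion and assumptions}\label{ass}
Let $\cS$ be a compact metric space of diameter at most $1$; finite spaces carry the discrete metric. On the probability measures on $\cS$ we use the Kantorovich distance
\[
W(\mu,\mu'):=\sup\{\mu\varphi-\mu'\varphi:\ \varphi\text{ is $1$-Lipschitz}\},\qquad\mu\varphi:=\textstyle\int\varphi\,d\mu .
\]
The closed unit ball of $\R^d$ is $U$. A \emph{modulus} is a continuous, concave, non-decreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)>0$. Put $t(n):=\sum_{i<n}a(i)$ and $\tau(n,T):=\min\{m>n:t(m)\ge t(n)+T\}$. Let $\bar x$ be the piecewise linear path with $\bar x(t(n))=X_n$.

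We consider \eqref{rec} with $X_n\in\R^d$, $S_n\in\cS$ and $M_n$ adapted to a filtration $\{\F_n\}$.
\begin{itemize}
\item[(A1)] $H$ has a closed graph and non-empty, compact, convex values. Also $\|v\|\le K(1+\|x\|)$ for $v\in H(x,s)$.
\item[(A2)] (i) The conditional law of $S_{n+1}$ given $\F_n$ is $\Pi(X_n,S_n)$, and $\Pi$ is continuous.\\
(ii) For each $r$ there is $L_r$ with $W(\Pi(x,s),\Pi(x',s))\le L_r\,\omega(\|x-x'\|)$ for $x,x'\in rU$, $s\in\cS$.
\item[(A3)] (i) $1\ge a(0)\ge a(1)\ge\cdots$ and $\sum a(n)=\infty$.\\
(ii) $\sum a(n)^2<\infty$.\\
(iii) There is $c_0>0$ with $a(\tau(n,2))\ge c_0a(n)$ for all $n$.
\item[(A4)] $\E[M_{n+1}|\F_n]=0$ and $\|M_{n+1}\|\le K(1+\|X_n\|)$.
\item[(A5)] $\sup_n\|X_n\|<\infty$ almost surely.
\end{itemize}

These imply the assumptions of \cite{yb} and differ from them in three places.

Assumption (A2)(ii) only names a modulus. Every continuous kernel satisfies it with $\omega=\sum_{j\ge1}2^{-j}\omega_j$, where $\omega_j\le1$ is a modulus valid on $jU$.

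Assumption (A3)(iii) keeps the steps comparable within a window. It holds for $a(n)=(n+1)^{-b}$ with $1/2<b\le1$. The sufficiency of \eqref{cond} does not use it.

Assumption (A4) is stronger than the additive noise condition of \cite{yb}. That condition allows a bias that vanishes arbitrarily slowly, so it has to be strengthened before rates can be discussed. Our examples have $M_n=0$.

\section{Background}\label{back}
We shall use two consequences of the concavity of a modulus. For $c\ge1$, $r\ge0$ and $\lambda>0$,
\begin{equation}\label{conc1}
\omega(cr)\le c\,\omega(r),\qquad\omega(\lambda)\min\{1,r/\lambda\}\le\omega(r).
\end{equation}
In particular, a kernel that is Lipschitz in $x$ satisfies (A2)(ii) for every $\omega$. In the next two lemmas a density and its measure share one symbol.

\begin{lemma}[reference density]\label{dens}
For $\kappa>0$, let $\gamma$ be the probability density on $\R^d$ proportional to $\exp(-\sqrt{1+\kappa^2\|\xi\|^2})$. Then $\gamma$ is smooth, $\|\nabla\log\gamma\|\le\kappa$, and for $u>0$,
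\[
\gamma\left(\{\xi:\kappa\|\xi\|>2(d+1+u)\}\right)\le e^{-u}.
\]
\end{lemma}
\begin{proof}
Only the last claim needs an argument. The density $\gamma$ is at most $e$ times the probability density proportional to $e^{-\kappa\|\xi\|}$. Under the latter, $e^{\kappa\|\xi\|/2}$ has mean $2^d$. Markov's inequality gives the bound $e\,2^de^{-(d+1+u)}\le e^{-u}$.
\end{proof}

The following is a form of Moser's argument \cite{moser}.

\begin{lemma}[transport]\label{trans}
Let $\gamma_0,\gamma_1$ be positive $C^1$ probability densities on $\R^d$, and put $\gamma_\theta:=(1-\theta)\gamma_0+\theta\gamma_1$. Let $\Phi$ be a $C^1$ vector field with $\operatorname{div}\Phi=\gamma_0-\gamma_1$. Suppose that a compact convex set $G$ contains $\Phi(\xi)/\gamma_\theta(\xi)$ for all $\xi$ and all $\theta\in[0,1]$. Then $\gamma_1(A+G)\ge\gamma_0(A)$ for every compact $A$.
\end{lemma}
\begin{proof}
The bounded $C^1$ field $\Phi/\gamma_\theta$ generates diffeomorphisms $\Theta_\theta$, with $\Theta_0$ the identity. Since $\partial_\theta\gamma_\theta+\operatorname{div}\Phi=0$, Liouville's formula shows that $\gamma_\theta(\Theta_\theta(\xi))\det D\Theta_\theta(\xi)$ does not depend on $\theta$. Hence $\gamma_1(\Theta_1(A))=\gamma_0(A)$. By convexity $\Theta_1(\xi)-\xi\in G$, so $\Theta_1(A)\subseteq A+G$.
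\end{proof}

\section{Enlarged differential inclusion and its properties}\label{enl}
Write $\Pi_x$ for the kernel $\Pi(x,\cdot)$. The image of a set under a set-valued map is the union of the values.

\begin{definition}
For $\eps,\delta\ge0$, let $D^\delta(x):=\{\mu:W(\mu\Pi_x,\mu)\le\delta\}$. Let $F^{\eps,\delta}(x)$ be the set of means $\int v\,\nu(ds,dv)$, where $\nu$ is a probability measure on
\begin{equation}\label{supp}
\{(s,v)\in\cS\times\R^d:\ v\in H(x+\eps U,s)\}
\end{equation}
whose first marginal lies in $D^\delta(x)$. The \emph{enlarged DI} is
\begin{equation}\label{edi}
\dot x\in\hat H^{\eps,\delta}(x):=\operatorname{co}F^{\eps,\delta}(x+\eps U)+(\eps+\delta)U .
\end{equation}
\end{definition}

\begin{lemma}\label{prop}
\begin{itemize}
\item[(i)] $\hat H^{0,0}=F^{0,0}=\hat H$.
\item[(ii)] The sets $F^{\eps,\delta}(x)$ and $\hat H^{\eps,\delta}(x)$ are non-empty, compact and convex, and increase with $\eps$ and $\delta$. As maps of $(x,\eps,\delta)$ they have closed graphs and linear growth.
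\end{itemize}
\end{lemma}
\begin{proof}
The constraints on $\nu$ are convex, so $F^{\eps,\delta}(x)$ is convex.

(i) A measurable selection $\phi$ of $H(x,\cdot)$ and a measure $\mu\in D(x)$ give an admissible $\nu$, the image of $\mu$ under $s\mapsto(s,\phi(s))$. Conversely, under an admissible $\nu$ the conditional mean of $v$ given $s$ lies in the convex set $H(x,s)$ for almost every $s$. After a change on a null set it is a measurable selection. (Compare Lemma 4.2 of \cite{yb}.)

(ii) Monotonicity and linear growth are clear, and (i) gives non-emptiness. Let $(x_k,\eps_k,\delta_k)\to(x,\eps,\delta)$, and let $\nu_k$ be admissible for these parameters. The $\nu_k$ live on a common compact set, so a subsequence converges to some $\nu$. Each point of the support of $\nu$ is a limit of points of the supports of the $\nu_k$. It therefore lies in \eqref{supp}, because $H$ has a closed graph. The map $(x,\mu)\mapsto\mu\Pi_x$ is continuous, so the first marginal of $\nu$ is in $D^\delta(x)$. Thus $F^{\eps,\delta}(x)$ has a closed graph. By Carath\'eodory's theorem, so does $\hat H^{\eps,\delta}(x)$.
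\end{proof}

Consequently, the solutions of \eqref{edi} on $[0,T]$ that start in a compact set form a compact set in the uniform norm (see chapter 2 of \cite{ac}). This makes the following event measurable.

\begin{definition}
Let $E_n(T;\eps,\delta)$ be the event that some solution $\mathbf x$ of \eqref{edi} on $[0,T]$ satisfies
\[
\sup_{0\le q\le T}\|\mathbf x(q)-\bar x(t(n)+q)\|\le\eps .
\]
Let $\eps_n,\delta_n$ be positive sequences tending to $0$. The recursion \emph{averages at rate} $(\eps_n,\delta_n)$ if, for every $T$, there is almost surely a finite $C$ such that $E_n(T;C\eps_n,C\delta_n)$ occurs for all large $n$.
\end{definition}

Averaging at any rate implies the conclusion of Theorem 6.6 in \cite{yb}. Indeed, a limit point of the shifts of $\bar x$ then solves \eqref{edi} with $\eps=\delta=1/j$ for every $j$. By Lemma \ref{prop} it solves \eqref{di}.

\section{Lower bounds}\label{low}
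Throughout this section the steps satisfy (A3), and $\eps_n,\delta_n$ are positive sequences tending to $0$.

\subsection{A family of examples with three states}
One coordinate of the iterate serves as a slow clock.

\begin{lemma}[clock]\label{clock}
Let $b_n\ge0$ tend to $0$. There is an odd, strictly increasing, $\frac18$-Lipschitz function $g$, with $g(z)/z\to0$ as $z\to0$, such that the sequence
\[
Z_0=1,\qquad Z_{n+1}=Z_n-a(n)g(Z_n)
\]
decreases to $0$ and satisfies $b_n/Z_n\to0$.
\end{lemma}
\begin{proof}
Choose $N_1<N_2<\cdots$ with $b_n\le4^{-j}$ for $n\ge N_j$. Let $g(0)=0$. Give $g$ the slope $1/8$ on $|z|>1$, and the slope $1/(8+8t(N_{j+1}))$ on $2^{-j-1}<|z|\le2^{-j}$ for $j\ge0$. Then $\frac78Z_n\le Z_{n+1}<Z_n$, and $Z_n\to0$ because $\sum a(n)=\infty$.

The first value of $Z$ in $[0,2^{-j}]$ is at least $\frac782^{-j}$. From then until time $N_{j+1}$, the sequence loses at most $\frac182^{-j}$. So for $N_j\le n\le N_{j+1}$ we have $Z_n\ge\frac342^{-j}$ and $b_n/Z_n\le\frac432^{-j}$.
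\end{proof}

The construction takes as input an infinite set $\mathcal N$ of indices and numbers $R_n$, $n\in\mathcal N$, with $R_n\to\infty$ and $R_n\le\delta_n^{-1/4}$. Apply Lemma \ref{clock} with $b_n=\eps_n+1/R_n$ on $\mathcal N$ and $b_n=0$ elsewhere. Choose $n_1<n_2<\cdots$ in $\mathcal N$ so that $z_k:=Z_{n_k}$ satisfies
\[
z_1\le\tfrac12,\qquad z_{k+1}\le z_k/32,\qquad1/R_{n_k}\le z_k .
\]
When $k$ is understood, we write $n,a,\eps,\delta,R$ for $n_k,a(n_k),\eps_{n_k},\delta_{n_k},R_{n_k}$. Limits are taken as $k\to\infty$. With $p_k:=R\delta\le R^{-3}$ we have
\begin{equation}\label{scales}
p_k\le z_k,\qquad(\eps+\delta)/z_k\to0,\qquad Rz_k\to\infty .
\end{equation}

Let $p$ be the even continuous function that equals $p_k$ on $I_k:=[z_k/4,4z_k]$, is affine between consecutive intervals $I_k$, and is constant on $[4z_1,\infty)$. It vanishes only at $0$ and is at most $1/2$. It is $8$-Lipschitz, since the gap below $I_k$ has length at least $z_k/8$.

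Take $\cS=\{-1,0,1\}$, $x=(y,z)\in\R^2$ and $f(s):=2s^2-1$. The recursion is
\begin{equation}\label{ex}
Y_{i+1}=Y_i+a(i)\left(Z_if(S_i)-Y_i\right),\qquad Z_{i+1}=Z_i-a(i)g(Z_i),
\end{equation}
started from $(Y_0,Z_0,S_0)=(0,1,0)$. The kernel depends on a function $\sigma:\R^2\to[-1,1]$, to be chosen later. For $s=\pm1$, put $\beta_s:=1+s\sigma(x)/2$ and
\begin{equation}\label{ker}
\Pi(x,s)(\{0\})=p(z)\beta_s,\qquad\Pi(x,0)(\{s\})=p(z)\beta_s^2/2 .
\end{equation}
With the remaining probability, which is at least $1-\frac32p(z)\ge\frac14$, the chain stays where it is. For $z\ne0$ the chain is irreducible and aperiodic.

\begin{lemma}\label{basic}
For every choice of $\sigma$ the following hold.
\begin{itemize}
\item[(i)] If $z\ne0$, $\delta'\ge0$ and $\mu\in D^{\delta'}(y,z)$, then $|\mu f|\le2\delta'/p(z)$.
\item[(ii)] DI \eqref{di} is the globally asymptotically stable o.d.e.\ $\dot y=-y$, $\dot z=-g(z)$.
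\item[(iii)] $|Y_i|\le\frac87Z_i$ for all $i$. In particular (A5) holds.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Let $\Psi(0):=0$ and $\Psi(s):=1/\beta_s$ for $s=\pm1$. Then $0\le\Psi\le2$. Since $\beta_1+\beta_{-1}=2$, we have $\Pi_x\Psi-\Psi=-p(z)f$. Integrate this against $\mu$.

(ii) For $z\ne0$, use (i) with $\delta'=0$. For $z=0$, the drift does not depend on $s$.

(iii) By induction, $|Y_{i+1}|\le\frac87(1-a(i))Z_i+a(i)Z_i=\frac87(1-a(i)/8)Z_i\le\frac87Z_{i+1}$.
\end{proof}

The next lemma says that tracking forces $f(S_i)$ to have small averages.

\begin{lemma}\label{force}
Fix $C>0$. There are numbers $\eta_k\to0$ such that, for large $k$, the following hold on $E_n(3;C\eps,C\delta)$.
\begin{itemize}
\item[(i)] $\left|\sum_{l=i}^{j-1}a(l)f(S_l)\right|\le2C\eps/z_k+\eta_k\,(t(j)-t(i))$ for $n\le i<j\le\tau(n,2)$.
\item[(ii)] $|Y_i|\le Z_i/2$ for $\tau(n,1)\le i\le\tau(n,2)$.
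\end{itemize}
\end{lemma}
\begin{proof}
All error terms below are deterministic and uniform over the window. Let $\mathbf x$ be a tracking solution, and let $\mathbf y$ and $\bar y$ be the first coordinates of $\mathbf x$ and $\bar x(t(n)+\cdot)$.

Since $g(z)/z\to0$, the clock equals $z_k(1+o(1))$ throughout the window. By \eqref{scales}, the same is true of the second coordinate of every point $x'$ within $2C\eps$ of $\mathbf x(q)$. At such a point $p=p_k$, and the first coordinate of the drift is $z_kf(s)-\mathbf y(q)+o(z_k)$. By Lemma \ref{basic}(i), every $\mu\in D^{C\delta}(x')$ has $|\mu f|\le2C/R$. Hence
\begin{equation}\label{ydot}
\dot{\mathbf y}+\mathbf y=o(z_k)\quad\text{almost everywhere.}
\end{equation}
During step $l$, on the other hand, \eqref{ex} and Lemma \ref{basic}(iii) give $\dot{\bar y}+\bar y=z_kf(S_l)+o(z_k)$. Subtract the two relations, integrate over steps $i,\dots,j-1$, and use $|\mathbf y-\bar y|\le C\eps=o(z_k)$. This proves (i).

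For $q\in[1,3]$, \eqref{ydot} and Lemma \ref{basic}(iii) give $|\mathbf y(q)|\le(8/(7e)+o(1))z_k$. Since $8/(7e)<1/2$, (ii) follows.
\end{proof}

\subsection{Oscillating kernels}
\begin{proposition}\label{ratchet}
Suppose that \eqref{cond}(b) fails. Then the construction can be made so that (A2) holds with modulus $\omega$, and $\PP(E_{n_k}(3;C\eps_{n_k},C\delta_{n_k}))\to0$ for every $C$.
\end{proposition}
\begin{proof}
\emph{Parameters.} The ratio $\delta_n/\omega(a(n)/\delta_n)$ increases with $\delta_n$. By \eqref{conc1}, it tends to $0$ when $\delta_n=a(n)^{3/4}$. Increasing $\delta_n$ only enlarges the events, so we may assume that $\delta_n\ge a(n)^{3/4}$. Let $\mathcal N$ be a set along which the ratio tends to $0$, and put
\[
R_n:=\min\left\{\left(\omega(a(n)/\delta_n)/\delta_n\right)^{1/3},\ \delta_n^{-1/4}\right\},\qquad\lambda_k:=\frac{a}{R^2\delta}.
\]
Using \eqref{conc1} for the first inequality, we obtain
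\begin{equation}\label{par}
\omega(\lambda_k)\ge R^{-2}\omega(a/\delta)\ge p_k,\qquad\frac{a}{p_k}\le a^{1/4},\qquad\frac{a}{\lambda_k}\le\frac1{R^2},\qquad\frac{\lambda_kp_k}{a}=\frac1R .
\end{equation}
Let $\chi:\R\to[0,1]$ be $4$-Lipschitz, equal to $1$ on $[1/2,2]$ and to $0$ outside $(1/4,4)$. Set
\[
\sigma(y,z):=\sum_k\chi(z/z_k)\cos(y/\lambda_k).
\]

\emph{The modulus.} The entries \eqref{ker} are linear combinations of $p$, $p\sigma$ and $p\sigma^2$. These functions are bounded, and they are $8$-Lipschitz in $z$ because $p_k\le z_k$. For $z\in I_k$, a change of $y$ by $r$ changes them by at most $2p_k\min\{1,r/\lambda_k\}$. By \eqref{par} and \eqref{conc1}, this is at most $2\omega(r)$. For other $z$ they do not depend on $y$. So (A2) holds.

\emph{A balance identity.} Let $\mathcal I:=\{i:\tau(n,1)\le i<\tau(n,2)\}$. Then $\sum_{\mathcal I}a(i)\to1$, and $|\mathcal I|\le2/(c_0a)$ by (A3)(iii). For large $k$ and $i\in\mathcal I$, we have $p(Z_i)=p_k$ and $\sigma(Y_i,Z_i)=\cos\theta_i$, where $\theta_i:=Y_i/\lambda_k$. Put $\Delta_i:=S_{i+1}^2-S_i^2$. From \eqref{ker},
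\begin{align*}
p_k^{-1}\E[\Delta_i|\F_i]&=(1-S_i^2)\left(1+\tfrac14\cos^2\theta_i\right)-S_i^2-\tfrac12S_i\cos\theta_i\\
&=\tfrac1{16}-\tfrac{17}{16}f(S_i)+\tfrac18(1-S_i^2)\cos2\theta_i-\tfrac12S_i\cos\theta_i .
\end{align*}
Since the steps are monotone, summation by parts gives $p_k^{-1}\sum_{\mathcal I}a(i)\Delta_i=O(a/p_k)$. Since $\E\Delta_i^2\le\frac32p_k$, the sum $p_k^{-1}\sum_{\mathcal I}a(i)(\Delta_i-\E[\Delta_i|\F_i])$ has variance $O(a/p_k)$. Therefore, in probability,
\begin{equation}\label{bal}
\sum_{i\in\mathcal I}a(i)\left[\tfrac{17}{16}f(S_i)-\tfrac18(1-S_i^2)\cos2\theta_i+\tfrac12S_i\cos\theta_i\right]\longrightarrow\tfrac1{16}.
\end{equation}

\emph{The oscillating terms.} Write $E$ for $E_n(3;C\eps,C\delta)$ and put $v_i:=Z_if(S_i)-Y_i$. On $E$, for large $k$, Lemma \ref{force}(ii) gives $z_k/3\le|v_i|\le2z_k\le1$ for $i\in\mathcal I$. As $\theta_{i+1}-\theta_i=a(i)v_i/\lambda_k$, Taylor's formula gives, for $j=1,2$,
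\[
a(i)\cos j\theta_i=\frac{\lambda_k}{jv_i}\left(\sin j\theta_{i+1}-\sin j\theta_i\right)+O\!\left(a(i)^2/\lambda_k\right).
\]
Let $\psi:\cS\to[-1,1]$, and let $N$ be the number of $i\in\mathcal I$ with $S_{i+1}\ne S_i$. On $\mathcal I$ the sequence $\psi(S_i)/v_i$ is bounded by $3/z_k$. When $S_{i+1}=S_i$ we have $|v_{i+1}-v_i|\le3a(i)z_k$, so this sequence changes by $O(a(i)/z_k)$. Its total variation is thus $O((1+N)/z_k)$. Summation by parts yields, on $E$,
\[
\Big|\sum_{i\in\mathcal I}a(i)\psi(S_i)\cos j\theta_i\Big|=O\!\left(\lambda_k(1+N)/z_k+a/\lambda_k\right).
\]
We have $1+\E N\le1+\frac32p_k|\mathcal I|=O(p_k/a)$. By \eqref{par} and \eqref{scales}, the right side has mean $O(1/(Rz_k)+R^{-2})\to0$.

By Lemma \ref{force}(i), also $\sum_{\mathcal I}a(i)f(S_i)\to0$ uniformly on $E$. So the left side of \eqref{bal}, multiplied by $1_E$, tends to $0$ in probability. Together with \eqref{bal}, this gives $\PP(E)\to0$.
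\end{proof}

\subsection{Long sojourns}
\begin{proposition}\label{runs}
Suppose that \eqref{cond}(b) holds and \eqref{cond}(a) fails. Then the construction can be made with a Lipschitz kernel so that $\PP(E_{n_k}(3;C\eps_{n_k},C\delta_{n_k}))\to0$ for every $C$.
\end{proposition}
\begin{proof}
By (b) and \eqref{conc1}, $\delta_n\ge c\min\{1,a(n)/\delta_n\}$ for some $c>0$ and all large $n$. As $\delta_n\to0$, this gives $\delta_n^2\ge c\,a(n)$ for large $n$.

Replacing $\eps_n$ by $\max\{\eps_n,a(n)\}$ enlarges the events and preserves the failure of (a). So we may assume that $\eps_n\ge a(n)$. Let $q_n$ be the ratio in (a), and let $q_n\to0$ along $\mathcal N$. Take
\[
R_n:=\min\{q_n^{-1/4},\delta_n^{-1/4}\},\qquad\sigma:=0,\qquad m:=\lceil R\eps/a\rceil\le2R\eps/a .
\]
Then $R=O(a^{-1/8})$ and $\eps=O(a^{1/2}\log(1/a))$. It follows that
\[
am=o(a^{1/4}),\qquad p_km\le2R^2\eps\delta/a\le2q_n^{1/2}\log(1/a).
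\]

For large $k$ and $n\le i<\tau(n,1)$, the sign $f(S_i)$ flips at each step with probability $p_k$, independently of the past. There are at least $1/a$ such steps, so they contain at least $a^{-1/4}$ disjoint stretches of $m$ steps. Each stretch is free of flips with probability $(1-p_k)^m\ge e^{-2p_km}\ge a^{1/8}$. Hence some stretch is free of flips with probability at least $1-\exp(-a^{-1/8})$, which tends to $1$.

By (A3)(iii), the duration $\Lambda$ of such a stretch on the time scale $t(\cdot)$ is at least $c_0am\ge c_0R\eps$. On $E_n(3;C\eps,C\delta)$, Lemma \ref{force}(i) would give $(1-\eta_k)\Lambda\le2C\eps/z_k$, and so $(1-\eta_k)c_0Rz_k\le2C$. By \eqref{scales}, this is false for large $k$.
\end{proof}

\section{Recursion analysis}\label{up}
We now return to a general recursion \eqref{rec}. Until section \ref{mainsec} we assume only (A1), (A2), (A3)(i) and (A4).

\subsection{Preliminaries}
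Write $X_{i+1}=X_i+a(i)(V_i+M_{i+1})$ with $V_i\in H(X_i,S_i)$. Fix $r,T>0$ and put
\begin{equation}\label{const}
r':=(1+r)e^{2K(T+2)},\qquad B:=\max\{1,2Kr'\},\qquad L:=L_{r'} .
\end{equation}
Fix $n$, write $a:=a(n)$, and condition on the event $\{\|X_n\|\le r\}\in\F_n$. We have $1+\|X_{i+1}\|\le(1+2Ka(i))(1+\|X_i\|)$. So $\|X_i\|\le r'$ and $\|V_i\|+\|M_{i+1}\|\le B$ whenever $t(n)\le t(i)\le t(n)+T+2$. In particular, (A2)(ii) is needed only on $r'U$.

Fix $\ell\in[a,1]$. Define blocks by $b_0:=n$ and $b_{j+1}:=\tau(b_j,\ell)$, up to the first $J$ with $t(b_J)\ge t(n)+T$. Their durations $\Delta_j:=t(b_{j+1})-t(b_j)$ lie in $[\ell,2\ell]$, and $J\le T/\ell+1$. Put
\begin{equation}\label{del}
\delta:=6Ba/\ell+L\,\omega(2B\ell),\qquad\cK(x):=F^{2B\ell,\delta}(x)+\delta U .
\end{equation}

Consider one block, from $b$ to $b'$, of duration $\Delta$. Sums over $i$ run over $b\le i<b'$, and integrals in $t$ run over $[t(b),t(b')]$. Let $\E_b$ denote conditional expectation given $\F_b$, computed with a regular conditional distribution. Set
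\[
\bar v:=\Delta^{-1}\E_b[X_{b'}-X_b],\qquad\zeta(t):=\bar x(t)-X_b-(t-t(b))\bar v .
\]
Then $\E_b\zeta(t(b'))=0$, $\|\dot\zeta\|\le2B$ and $\|\zeta\|\le4B\ell$.

Call a real process $\rho$ on the block \emph{admissible} if $\rho(t(b))=0$, its paths are $1/(4\ell)$-Lipschitz, and each $\rho(t(i))$ is $\F_i$-measurable. Weighting the block by $1+\rho$ changes its mean velocity, but keeps its occupation measure almost stationary.

\begin{lemma}[reweighting]\label{weight}
For every admissible $\rho$, almost surely,
\[
\tfrac12\,\E_b\!\int\rho(t)\dot\zeta(t)\,dt\ \in\ G:=\Delta\,(\cK(X_b)-\bar v).
\]
\end{lemma}
\begin{proof}
Let $w:=1+\rho$, which takes values in $[1/2,3/2]$. Let $N:=\E_b\int w\,dt$, so that $\ell/2\le N\le3\Delta/2$. Put $c_i:=\int_{t(i)}^{t(i+1)}w\,dt$ and $\tilde c_i:=a(i)w(t(i))$. Then $\tilde c_i$ is $\F_i$-measurable, and
\begin{equation}\label{cs}
\sum_i|c_i-\tilde c_i|\le\frac a4,\qquad0\le\tilde c_i\le\frac{3a}2,\qquad\sum_{i=b}^{b'-2}|\tilde c_{i+1}-\tilde c_i|\le2a .
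\end{equation}
The last bound uses the monotonicity of the steps.

Define a probability measure by $\nu(A):=N^{-1}\E_b\sum_ic_i1_A(S_i,V_i)$, and let $\mu$ be its first marginal. Since $\|X_i-X_b\|\le2B\ell$, the measure $\nu$ is carried by $\{(s,v):v\in H(X_b+2B\ell U,s)\}$. Let $\varphi$ be $1$-Lipschitz on $\cS$. After adding a constant, $|\varphi|\le1/2$. We have
\[
\mu\Pi_{X_b}\varphi-\mu\varphi=N^{-1}\E_b\sum_ic_i\left(\Pi_{X_b}\varphi(S_i)-\varphi(S_i)\right).
\]
On the right, replacing $\Pi_{X_b}$ by $\Pi_{X_i}$ costs at most $L\omega(2B\ell)$. Replacing $c_i$ by $\tilde c_i$ then costs at most $a/(2\ell)$. By (A2)(i), what remains equals
\[
N^{-1}\E_b\sum_i\tilde c_i\left(\varphi(S_{i+1})-\varphi(S_i)\right).
\]
Summation by parts and \eqref{cs} bound this by $N^{-1}\cdot\frac12(3a+2a)\le5a/\ell$. Letting $\varphi$ range over a countable dense family, we obtain $\mu\in D^\delta(X_b)$ almost surely.

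Next,
\[
\bar v+N^{-1}\E_b\!\int\rho\,\dot\zeta\,dt=N^{-1}\E_b\!\int w\,\dot{\bar x}\,dt=\int v\,\nu(ds,dv)+N^{-1}\E_b\sum_i(c_i-\tilde c_i)M_{i+1},
\]
where we used $\E_b\int\dot\zeta\,dt=0$ and $\E_b[\tilde c_iM_{i+1}]=0$. The last term has norm at most $Ba/(2\ell)\le\delta$. So the left side lies in $\cK(X_b)$. The case $\rho=0$ shows that $\bar v\in\cK(X_b)$. The claim follows by convexity, since $N/(2\Delta)\le1$.
\end{proof}

Let $\gamma$ be the density of Lemma \ref{dens} with $\kappa:=1/(32B\ell)$. The next lemma says that the freedom to choose a velocity in $\cK(X_b)$ makes up for the randomness of the block.

\begin{lemma}[one block]\label{block}
Almost surely, for all compact $A\subseteq\R^d$,
\[
\E_b\,\gamma\big(A+\Delta\cK(X_b)-(X_{b'}-X_b)\big)\ge\gamma(A).
\]
\end{lemma}
\begin{proof}
The set on the left is $A+G-\zeta(t(b'))$. So the left side equals $\gamma_1(A+G)$, where $\gamma_1(\xi):=\E_b\,\gamma(\xi-\zeta(t(b')))$. We apply Lemma \ref{trans} with $\gamma_0=\gamma$ and the $C^1$ field
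\[
\Phi(\xi):=\E_b\!\int\big(\gamma(\xi-\zeta(t))-\gamma(\xi)\big)\,\dot\zeta(t)\,dt .
\]
Since $\E_b\zeta(t(b'))=0$,
\[
\operatorname{div}\Phi(\xi)=\E_b\!\int\langle\nabla\gamma(\xi-\zeta(t)),\dot\zeta(t)\rangle\,dt=\gamma_0(\xi)-\gamma_1(\xi).
\]
For fixed $\xi$ and $\theta$, we have $\Phi(\xi)/\gamma_\theta(\xi)=\frac12\E_b\int\rho\,\dot\zeta\,dt$ with
\[
\rho(t):=2\,\frac{\gamma(\xi-\zeta(t))-\gamma(\xi)}{\gamma_\theta(\xi)} .
\]
As $\kappa\|\zeta\|\le1/8$, both $\gamma(\xi-\zeta(t))$ and $\gamma_\theta(\xi)$ are within a factor $e^{1/8}$ of $\gamma(\xi)$. Therefore $|\dot\rho|\le4B\kappa e^{1/4}\le1/(4\ell)$, and $\rho$ is admissible. By Lemma \ref{weight}, almost surely $\Phi(\xi)/\gamma_\theta(\xi)\in G$ for all rational $(\xi,\theta)$. By continuity this holds for all $(\xi,\theta)$, as Lemma \ref{trans} requires.
\end{proof}

\subsection{A finite-time bound}
\begin{theorem}[tracking without mixing]\label{ft}
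Assume (A1), (A2), (A3)(i) and (A4). Let $r,T>0$, and let $B,L$ be as in \eqref{const}. For $n\ge0$, $\ell\in[a(n),1]$ and $u>0$, put
\[
\eps:=68B(d+1+u)\,\ell,\qquad\delta:=6Ba(n)/\ell+L\,\omega(2B\ell).
\]
Then
\[
\PP\big(\|X_n\|\le r\text{ and }E_n(T;\eps,\delta)\text{ fails}\big)\le(T/\ell+2)\,e^{-u}.
\]
\end{theorem}
\begin{proof}
We work conditionally on $\|X_n\|\le r$. Let $\varrho:=64B(d+1+u)\ell$. By Lemma \ref{dens}, $\gamma(\varrho U)\ge1-e^{-u}$. Define compact, possibly empty, sets by
\[
A_0:=\varrho U,\qquad A_{j+1}:=\big(A_j+\Delta_j\cK(X_{b_j})-(X_{b_{j+1}}-X_{b_j})\big)\cap\varrho U .
\]
By Lemma \ref{prop}, $A_j$ is a function of $(X_{b_0},\dots,X_{b_j})$ with a closed graph. So $\gamma(A_j)$ is $\F_{b_j}$-measurable, and Lemma \ref{block} applies with $A=A_j$. Intersecting with $\varrho U$ removes mass at most $e^{-u}$, so $\E\gamma(A_{j+1})\ge\E\gamma(A_j)-e^{-u}$. Hence
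\[
\PP(A_J\ne\emptyset)\ge\E\gamma(A_J)\ge1-(J+1)e^{-u}\ge1-(T/\ell+2)e^{-u}.
\]

Suppose that $A_J\neq\emptyset$. Going backwards from a point of $A_J$, choose $\xi_j\in A_j$ with
\[
(X_{b_{j+1}}+\xi_{j+1})-(X_{b_j}+\xi_j)\in\Delta_j\cK(X_{b_j}),\qquad0\le j<J .
\]
Let $\mathbf x$ take the value $X_{b_j}+\xi_j$ at time $t(b_j)-t(n)$, and be affine in between. On block $j$ we have $\dot{\mathbf x}\in\cK(X_{b_j})$ and $\|\mathbf x-X_{b_j}\|\le\varrho+2B\ell\le\eps$. Therefore $\dot{\mathbf x}\in\hat H^{\eps,\delta}(\mathbf x)$. Finally, $\|\mathbf x-\bar x(t(n)+\cdot)\|\le\varrho+4B\ell\le\eps$.
\end{proof}

\subsection{Main result - The attainable rates}\label{mainsec}
\begin{theorem}[exact rates]\label{main}
Let $\{a(n)\}$ satisfy (A3), let $\omega$ be a modulus, and let $\eps_n,\delta_n$ be positive sequences tending to $0$. Consider the recursions that satisfy (A1)--(A5) with these steps and this modulus.
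\begin{itemize}
\item[(i)] If both conditions in \eqref{cond} hold, every such recursion averages at rate $(\eps_n,\delta_n)$.
\item[(ii)] If either condition fails, there is such a recursion for which, almost surely, $E_n(3;C\eps_n,C\delta_n)$ fails infinitely often for every $C$. It has $d=2$, three noise states, a single-valued Lipschitz drift and no additive noise. Its limiting DI is a globally asymptotically stable Lipschitz o.d.e.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Fix $T$ and an integer $r\ge1$. Take $\ell:=a(n)/\delta_n$ and $u:=3\log(1/a(n))$. By (a), $\ell u=O(\eps_n)$, so $\ell\in[a(n),1]$ for large $n$. The parameters of Theorem \ref{ft} then satisfy $\eps=O(\eps_n)$. By \eqref{conc1} and (b), they also satisfy
\[
\delta\le6B\delta_n+2BL\,\omega(a(n)/\delta_n)=O(\delta_n).
\]
The failure probability is at most $(T+2)a(n)^2$, which is summable. The Borel--Cantelli lemma gives the claim on $\{\sup_n\|X_n\|\le r\}$. By (A5), these events cover almost every sample path.

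(ii) Use Proposition \ref{ratchet} if (b) fails, and Proposition \ref{runs} otherwise. For each integer $C$, the probability that $E_n(3;C\eps_n,C\delta_n)$ occurs for all large $n$ is at most $\liminf_k\PP(E_{n_k}(3;C\eps_{n_k},C\delta_{n_k}))=0$. The remaining assertions follow from \eqref{ex} and Lemma \ref{basic}.
\end{proof}

\begin{corollary}\label{cor}
Let the steps satisfy (A3), and consider recursions satisfying (A1)--(A5).
\begin{itemize}
\item[(i)] For every positive sequence $\eps_n\to0$, there is a three-state recursion with Lipschitz drift and kernel such that, almost surely, the uniform distance on $[0,3]$ from $\bar x(t(n)+\cdot)$ to the solutions of \eqref{di} is not $O(\eps_n)$.
\item[(ii)] Let $\omega(r)=r^\alpha$. The smallest order of $\eps_n=\delta_n$ valid for all recursions is $\sqrt{a(n)\log(1/a(n))}$ if $\alpha=1$, and $a(n)^{\alpha/(1+\alpha)}$ if $0<\alpha<1$.
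\end{itemize}
\end{corollary}
\begin{proof}
For (i), take $\omega(r)=r$ and $\delta_n=a(n)$, which violates (b). Every solution of \eqref{di} solves \eqref{edi}, so Theorem \ref{main}(ii) applies. For (ii), condition (b) reads $\liminf_n\delta_n^{1+\alpha}/a(n)^\alpha>0$. Condition (a) is the stronger one if $\alpha=1$, and (b) is the stronger one if $\alpha<1$.
\end{proof}

\section{Applications}\label{app}
Theorem 6.7(iv) of \cite{yb} states that $X_n\to x^*$ almost surely when $\{x^*\}$ is a global attractor of \eqref{di}. We ask whether a rate can be added when the attraction is exponential.

\subsection{No rate for smooth data}
The example below freezes the noise by a Borel--Cantelli argument, much as in the fallible two-armed bandit of \cite{lpt}.

\begin{proposition}\label{slow}
Let the steps satisfy (A3), and let $b_n>0$ tend to $0$. There is a recursion in $\R^2$ satisfying (A1)--(A5), with two noise states, linear drift, a $C^\infty$ kernel and $\hat H(x)=\{-x/4\}$ for all $x$, such that almost surely $\|X_n\|>b_n$ infinitely often.
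\end{proposition}
\begin{proof}
Let $\cS=\{-1,1\}$, $X_n=(X_n^+,X_n^-)$ and $X_0=(1,1)$, with
\[
X^\pm_{n+1}=X_n^\pm\left(1+a(n)(\pm2S_n-1)/4\right).
\]
The chain flips with probability $p(X_n)$. Here $p$ is smooth, $p(0)=0$, $0<p\le1/2$ elsewhere, and $p=1/2$ for $\|x\|\ge1$. We also require $p\le2^{-n}$ on $b_nU$ for all large $n$. Only finitely many of these requirements concern any one dyadic annulus. So $p$ can be built from a partition of unity over such annuli, with sufficiently small coefficients. For $x\ne0$ the stationary distribution is uniform, and at $0$ the drift vanishes. This gives $\hat H(x)=\{-x/4\}$.

We check (A5). The sums $Q_n:=\sum_{i=1}^na(i)S_i1_{\{\|X_{i-1}\|\ge1\}}$ form a martingale bounded in $L^2$. Both coordinates of $X_n$ are positive, and $\log X^\pm_{i+1}-\log X_i^\pm\le\pm a(i)S_i/2$. In any maximal run of indices with $\|X_i\|\ge1$, the first two iterates have norm at most $2$. The later ones therefore satisfy $\log X_i^\pm\le\log2+\sup_n|Q_n|$, which is almost surely finite.

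The events $\{\|X_n\|\le b_n,\ S_{n+1}\ne S_n\}$ have summable probabilities. So, almost surely, if $\|X_n\|\le b_n$ for all large $n$, then $S_n$ is eventually constant. One coordinate is then multiplied by $1+a(n)/4$ at every later step and tends to infinity. This is a contradiction.
\end{proof}

\subsection{A polynomial rate for semialgebraic data}
For semialgebraic data, Theorem \ref{ft} does give a rate, with no irreducibility assumption. We use three standard facts (see chapter 2 of \cite{bcr}). Sets defined by first-order formulas from semialgebraic sets are semialgebraic. A continuous semialgebraic function is H\"older on each ball. A semialgebraic function $\phi$ with $\phi(\eta)\to0$ as $\eta\downarrow0$ is $O(\eta^\beta)$ for some $\beta>0$.

\begin{proposition}\label{semi}
Assume (A1)--(A5) with $\cS$ finite. Suppose that the graphs of the maps $H(\cdot,s)$ and the entries of $\Pi$ are semialgebraic. Suppose also that there are $x^*$ and $c>0$ with
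\[
\langle v,x-x^*\rangle\le-c\|x-x^*\|^2\quad\text{for all $x$ and all $v\in\hat H(x)$.}
\]
Then there is $\theta>0$ such that $\|X_n-x^*\|=O(a(n)^\theta)$ almost surely.
\end{proposition}
\begin{proof}
The set $\{x^*\}$ is a global attractor of \eqref{di}, so $X_n\to x^*$. Take $r=\|x^*\|+1$ and $T=3$. On $r'U$ the kernel is H\"older with some exponent $\alpha\le1$. Apply Theorem \ref{ft} with $\ell=\sqrt{a(n)}$ and $u=3\log(1/a(n))$. By the Borel--Cantelli lemma, $E_n(3;\eta_n,\eta_n)$ occurs for all large $n$, where $\eta_n:=a(n)^{\alpha/3}$. Let
\[
\phi(\eta):=\max\left\{\langle v,x-x^*\rangle+c\|x-x^*\|^2:\ \|x-x^*\|\le1,\ v\in\hat H^{\eta,\eta}(x)\right\}\ge0 .
\]
By Lemma \ref{prop}, $\phi(\eta)\to0$ as $\eta\downarrow0$. The set $F^{\eta,\eta}(x)$ consists of the sums $\sum_s\mu(\{s\})v_s$ with $\mu\in D^\eta(x)$ and $v_s\in\operatorname{co}H(x+\eta U,s)$. By Carath\'eodory's theorem, $\phi$ is therefore semialgebraic, and so $\phi(\eta)=O(\eta^\beta)$ for some $\beta>0$.

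For large $n$, a tracking solution stays within distance $1$ of $x^*$. It then satisfies $\frac{d}{dq}\|\mathbf x-x^*\|^2\le-2c\|\mathbf x-x^*\|^2+2\phi(\eta_n)$. Hence, for every small $\theta>0$ and all large $n$,
\[
\|\bar x(t(n)+q)-x^*\|\le e^{-cq}\|X_n-x^*\|+a(n)^\theta,\qquad0\le q\le3 .
\]
Choose $\theta$ so small that also $c_0^\theta>e^{-2c}$. Let $n_0$ be large and $n_{j+1}:=\tau(n_j,2)$. The ratios $w_j:=\|X_{n_j}-x^*\|/a(n_j)^\theta$ obey $w_{j+1}\le c_0^{-\theta}(e^{-2c}w_j+1)$, so they are bounded. The last display and (A3)(iii) cover the indices in between.
\end{proof}

The exponent $\theta$ cannot be bounded below in terms of $d$, $|\cS|$ and $c$. Indeed, the proof of Proposition \ref{slow} applies to $p(x)=\frac12\min\{1,\|x\|^m\}$ with $b_n=(n+1)^{-2/m}$, for every integer $m\ge1$.

\section{Conclusions and directions for future work}\label{conc}
Under (A1)--(A5), the averaging theorem of \cite{yb} can be improved to exactly the rates in \eqref{cond}. The worst case already occurs with three noise states and a single-valued drift. General compact state spaces, set-valued drifts and multiple stationary distributions cost nothing further in the order. Three questions remain.
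\begin{itemize}
\item[(1)] The tracking error in Theorem \ref{ft} grows linearly with $d$. We do not know the optimal dependence on the dimension.
\item[(2)] The tracking solution is chosen backwards in time. We do not know whether the same rates can be reached by a solution adapted to the noise.
\item[(3)] If the additive noise has only finitely many moments, or the state space is not compact, condition (a) may have to be replaced by one that involves tails.
\end{itemize}

\end{document}
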